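# The Exact Price of Robustness in Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user wants to publish data $U$ with little distortion, while a correlated attribute $S$ remains protected by local differential privacy. The distribution $P$ of $(S,U)$ is known only through $n$ public records. We determine how much distortion this uncertainty costs. For $U\in[0,1]^d$, squared error, a fixed confidence level and every $P$ with bounded conditional densities, the local minimax cost is
$$(\kappa(P)+o(1))\left(\frac{2d}{d+4}\cdot\frac{\log n}{n}\right)^{2/(d+4)},$$
with an explicit constant $\kappa(P)$. No smoothness is assumed. The cost is attained by robust optimization over an uncertainty set built from local $\chi^2$-tests, whose privacy guarantee holds for all distributions in finite samples. The matching converse applies to every way of designing a protocol from data.

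## I. Introduction

Suppose that a user holds a record $(S,U)$, in which $U$ is a number or a vector and $S$ is a sensitive attribute. The user releases a randomized version $Y$ of $U$. Utility is measured by $\mathbb E|U-Y|^2$. Privacy is measured by the variant of local differential privacy from [1], an instance of Pufferfish privacy [2], which asks that for all $s,t$ and all sets $A$
$$\mathbb P(Y\in A\mid S=s)\le e^{\varepsilon}\,\mathbb P(Y\in A\mid S=t).\tag{1}$$

Whether a protocol satisfies (1) depends on the distribution $P$ of the data, which has to be estimated. Robust local differential privacy [3] therefore imposes (1) on a whole confidence set. For finite alphabets, Goseling and Lopuhaä-Zwakenberg [4] showed that the best protocol for a $\chi^2$ confidence set can be found by convex optimization. In their experiments, ignoring the uncertainty destroys privacy, robust privacy costs much utility, and robust utility changes little.

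This leaves open how much of the lost utility is unavoidable. Another confidence set might do better, and so might a method that uses no confidence set at all. We answer this question for continuous data, including the leading constant. With $r_n$ the rate in the abstract, we prove the following.

1. One robust optimization problem, of size polynomial in $n$, is private with the prescribed confidence under every distribution. Its distortion exceeds that of the best protocol for known $P$ by at most $(\kappa(P)+o(1))r_n$ (Theorem 1).
2. For every method there are distributions converging to $P$ under which the probability of being both private and better than $\kappa(P)$ tends to zero (Theorem 2).
3. Even a method tailored to one particular $P$ can save at most a factor $4$ in the number of records (Theorem 3).

The exponent has a simple explanation. Noise of size $h$ costs $h^2$ in distortion. It makes each output probability depend on about $nh^d$ records, so a margin of order $\sqrt{\log n/(nh^d)}$ must be left in (1). Balancing the two costs gives $r_n$.

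The closest earlier results are [5], [6], [7]. They bound from above the effect of estimation error on privacy and utility, for finite alphabets and other leakage measures. For $\varepsilon=0$ and known $P$, the problem is the Wasserstein barycenter problem of fair regression [8], [9]. We know of no earlier determination of the rate or the constant for (1) with continuous data.

Our techniques draw on several sources. The regularity argument in Lemma 2 adapts one for barycenters [10]. The optimal noise has the parabolic shape of Epanechnikov [11]. This shape also governs quadratically regularized optimal transport [12], [13], and our symmetric coupling with a corrected remainder is in the spirit of [12]. Learning the shape of an uncertainty set from part of the data appears in [14], and calibrating $\chi^2$ radii to finitely many constraints in [15]. Theorem 3 uses the second moment method for sparse mixtures [16]. The main new ingredients are tests that follow the optimal protocol across the values of $S$, and a converse that handles arbitrary data-dependent protocols.

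Section II gives the model and Section III treats a known distribution. The main results are in Section IV and are discussed in Section V. All proofs are in the appendices.

## II. Model

Let $\mathcal S$ be a set of size $m\ge2$, let $\mathcal U=[0,1]^d$, and fix $\varepsilon>0$. A distribution $P$ on $\mathcal S\times\mathcal U$ has weights $\pi_s=P(S=s)$ and conditional laws $P_s$. A *protocol* $Q$ is a Markov kernel $Q_s(dy|u)$ with outputs in $\mathcal Y=[-1,2]^d$. The size of $\mathcal Y$ is immaterial, since projecting onto $\mathcal U$ preserves (1) and does not increase distortion. We write $\nu_s$ for the law of $Y$ given $S=s$.

**Definition 1.** A protocol is *private for $P$* if $\nu_s\le e^\varepsilon\nu_t$ for all $s,t$ with $\pi_s\pi_t>0$.

Let $D_P(Q)=\mathbb E|U-Y|^2$, and let $D^*(P)$ be its infimum over the protocols that are private for $P$. The *excess distortion* is $\operatorname{Ex}_P(Q)=D_P(Q)-D^*(P)$.

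**Definition 2.** A *design rule* is a measurable, possibly randomized, map from $n$ records to a protocol $\hat Q$. It is *$\alpha$-valid* if, for every $P$, with records drawn independently from $P$, the protocol $\hat Q$ is private for $P$ with probability at least $1-\alpha$.

Thus the attacker may know $P$, the records and $\hat Q$. We allow any $\alpha=\alpha_n\in(0,1]$ with $\log(1/\alpha)=O(\log n)$, and put
$$\ell=\frac{d}{d+4}\log n+\log\frac1\alpha,\qquad h=\Big(\frac{2\ell}{n}\Big)^{1/(d+4)},\qquad r_n=h^2.\tag{2}$$

We call $P$ *regular* if all $\pi_s$ are positive and all $P_s$ have bounded densities. A sequence $P_n=(1+\xi_n)P$ is *local to $P$* if it has the same weights as $P$, $\|\xi_n\|_\infty\to0$, and $\|\xi_n\|_{L^1(P)}=o(r_n)$. The constant sequence is an example. From now on $P$ is regular, except in statements about validity.

## III. Duality for a known distribution

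For multipliers $\lambda=(\lambda_{st})_{s\ne t}$ with $\lambda_{st}\colon\mathcal Y\to[0,\infty)$ bounded and Borel, define
$$\psi_s=\sum_{t\ne s}(\lambda_{st}-e^\varepsilon\lambda_{ts}),\qquad \Phi_s(y)=\pi_s|y|^2+\psi_s(y).$$
The possible values of the vector $\psi(y)$ form a polyhedral cone $\mathcal K\subset\mathbb R^m$. Let $\mathcal L$ be the set of $\lambda$ for which every $\Phi_s$ is convex and $4\sqrt d$-Lipschitz, with the weak\* topology of $L^\infty(\mathcal Y)$. Put
$$\varphi_s(u)=\min_y\{\pi_s|u-y|^2+\psi_s(y)\},\qquad J(\lambda)=\sum_s\int\varphi_s\,dP_s,$$
$$g_s(u,y)=\pi_s|u-y|^2+\psi_s(y)-\varphi_s(u).$$
For $\lambda\in\mathcal L$ the function $g_s$ is nonnegative and convex in $y$. By these definitions, every protocol satisfies
$$D_P(Q)-J(\lambda)=\sum_s\iint g_s(u,y)\,Q_s(dy|u)P_s(du)+\sum_{s\ne t}\int\lambda_{st}\,d(e^\varepsilon\nu_t-\nu_s).\tag{3}$$
The last term equals $-\sum_s\int\psi_s\,d\nu_s$. Let $\mathcal L^*=\{\lambda\in\mathcal L:J(\lambda)=D^*(P)\}$. These optimal multipliers give the cost of a margin in (1).

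**Lemma 1.** *An optimal protocol exists, and $\mathcal L^*$ is nonempty, convex and compact. Let $\beta_{st}\ge0$ be bounded Borel functions on $\mathcal Y$ and let $\eta>0$. Then there are $\theta>0$ and a protocol $Q$ with $e^\varepsilon\nu_t-\nu_s\ge\theta\beta_{st}\,dy$ for all $s\neq t$ and*
$$\operatorname{Ex}_P(Q)\le\theta\Big(\max_{\lambda\in\mathcal L^*}\int\langle\lambda,\beta\rangle\,dy+\eta\Big).$$

The next lemma gives the cost of noise.

**Lemma 2.** *The optimal protocol is $P$-almost everywhere unique. It has the form $Y=X_S(U)$, where each $X_s$ is the gradient of a convex function on $\mathbb R^d$. Moreover:*

*(a) Given $S=s$, its output has a bounded density $\rho_s$. All $\rho_s$ are positive on the same set $\Omega\subset\mathcal U$ and zero elsewhere.*

*(b) There are Lipschitz maps $T_s\colon\Omega\to\mathcal U$ with $U=T_S(Y)$ almost surely. The matrix $H_s=\pi_sDT_s$ is symmetric and positive definite almost everywhere on $\Omega$.*

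*(c) For each $\lambda\in\mathcal L^*$ and almost every $x\in\Omega$, we have $\nabla\Phi_s(x)=2\pi_sT_s(x)$ and*
$$g_s(T_sx,y)\le e^\varepsilon|y-x|^2,\qquad g_s(T_sx,x+z)=z^\top H_s(x)z+o(|z|^2).\tag{4}$$

## IV. The price of robustness

### A. The constant

For $a>0$ and $H$ positive definite, let $K_{a,H}(z)=(a-z^\top Hz)_+/N_{a,H}$, where $N_{a,H}$ makes $K_{a,H}$ a probability density on $\mathbb R^d$. Polar coordinates give
$$\int z^\top Hz\,K_{a,H}(z)\,dz=\frac{da}{d+4},\qquad \|K_{a,H}\|_2^2=\frac{4a}{(d+4)N_{a,H}}=\frac{c_d\sqrt{\det H}}{a^{d/2}}.\tag{5}$$
Here $c_d=2(d+2)/((d+4)\mathrm{vol}_d)$, and $\mathrm{vol}_d$ is the volume of the unit ball.

For $x\in\Omega$, $a\in(0,\infty)^m$ and a vector $\lambda\ge0$, define
$$v_s=\frac{\rho_s(x)}{\pi_s}\|K_{a_s,H_s(x)}\|_2^2,\qquad\sigma_{st}=\sqrt{v_s+e^{2\varepsilon}v_t},$$
$$\Gamma(x,\lambda,a)=\frac d{d+4}\sum_s\rho_s(x)a_s+\sum_{s\ne t}\lambda_{st}\sigma_{st}.$$
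The first sum is the cost of the noise, and the second is the cost of the margin. With $\Gamma^*(x,\lambda)=\inf_a\Gamma(x,\lambda,a)$, the constant is
$$\kappa(P)=\max_{\lambda\in\mathcal L^*}\int_\Omega\Gamma^*(x,\lambda(x))\,dx.\tag{6}$$

**Lemma 3.** *The constant $\kappa(P)$ is finite. It is positive whenever releasing $U$ itself is not private for $P$. If $m=2$ and $\lambda\in\mathcal L^*$, then at almost every $x\in\Omega$ at most one multiplier $\lambda_{st}$ is positive, and*
$$\Gamma^*=\Big(\frac{(d+4)\lambda_{st}}4\Big)^{\frac4{d+4}}\Big(A_s^{\frac2{d+2}}+(e^{2\varepsilon}A_t)^{\frac2{d+2}}\Big)^{\frac{d+2}{d+4}},\qquad A_s=\frac{c_d\,\rho_s^{1+d/2}\sqrt{\det H_s}}{\pi_s}.$$

### B. Robust optimization with local tests

Let $n\ge3$, $L=\lceil(\log n)^{1/(4d)}\rceil$ and $w=1/\lceil L/h\rceil$. Divide $\mathcal U$ into $k=w^{-d}$ cubes of side $w$, called *cells*. A *cell protocol* $q_s(y|c)$ sees only $s$ and the cell $c$ of $u$. Its outputs are the centres of the cubes of side $w^2$ that tile $\mathcal U$. The empirical distortion of a protocol on a set of records is the average of $\int|u_i-y|^2Q_{s_i}(dy|u_i)$. The design rule has three steps.

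*Step 1 (pilot).* On the first $\lceil n/L\rceil$ records, minimize the empirical distortion over the cell protocols that are private for the empirical distribution. This is the nonrobust problem NUNP of [4]. Let the *anchor* $\hat x_{sc}$ be the mean output of the solution on input $(s,c)$.

*Step 2 (uncertainty set).* For each cell centre $y$, form two *windows*:
$$W_y=\{(s,c):|\mathrm{centre}(c)-y|\le Lh\},\qquad W'_y=\{(s,c):|\hat x_{sc}-y|\le Lh\}.$$
Keep the windows with at most $M=mL^{3d}$ elements. Let $n_s$ and $n_{sc}$ be the counts of $s$ and of $(s,c)$ in the remaining records. Put
$$\tau=(\log n)^2,\qquad\ell'=\log\frac{2k}\alpha+M\log(1+2L),\qquad\chi=\frac{\sqrt{2\ell'}+\ell'/\sqrt\tau}{1-1/L}.$$
Let $\mathcal F$ be the set of tuples $p=(p_s)_s$ of probability vectors on the cells such that
$$\sum_{(s,c)\in W}\frac{(n_{sc}-n_sp_{sc})^2}{n_sp_{sc}+\tau}\le\chi^2\quad\text{for every kept window }W.\tag{7}$$

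*Step 3 (robust problem).* On the remaining records, minimize the empirical distortion over the cell protocols with
$$\sum_c\big(p_{sc}\,q_s(y|c)-e^\varepsilon p_{tc}\,q_t(y|c)\big)\le0\quad\text{for all }p\in\mathcal F,\ y,\ s\ne t.\tag{8}$$
Output a minimizer $\hat Q$.

Step 3 is the problem NURP of [4] with a new uncertainty set. It is feasible, since a constant output satisfies (8). The constraints (7) are sums of quadratic-over-linear terms, and the empirical frequencies satisfy them strictly. Conic duality [17] therefore turns Step 3 into a second-order cone program, of size polynomial in $n$ for fixed $d$ and $m$.

The windows $W'_y$ combine the cells that different values of $S$ send to the same output. This lets the errors in the two sides of (1) add in quadrature, as in $\sigma_{st}$.

**Theorem 1.** *This design rule is $\alpha$-valid for every $n\ge3$. For every regular $P$, every sequence $P_n$ local to $P$ and every $\kappa'>\kappa(P)$,*
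$$P_n^{\otimes n}\big(\operatorname{Ex}_{P_n}(\hat Q)\le\kappa'r_n\big)\to1.$$

### C. Converse

The following results place no restriction on the form or the output alphabet of $\hat Q$.

**Theorem 2.** *Let $P$ be regular and $\kappa'<\kappa(P)$. For every sequence of $\alpha_n$-valid design rules there is a sequence $P_n$ local to $P$ such that*
$$P_n^{\otimes n}\big(\hat Q\text{ is private for }P_n\text{ and }\operatorname{Ex}_{P_n}(\hat Q)\le\kappa'r_n\big)\to0.$$
*In particular, $\operatorname{Ex}_{P_n}(\hat Q)>\kappa'r_n$ with probability at least $1-\alpha_n-o(1)$.*

Theorems 1 and 2 identify $\kappa(P)r_n$ as the local minimax price of robustness. Up to a constant factor, this price is also paid at $P$ itself.

**Theorem 3.** *Let $P$ be regular and $\kappa'<4^{-2/(d+4)}\kappa(P)$. Every sequence of $\alpha_n$-valid design rules satisfies*
$$P^{\otimes n}\big(\operatorname{Ex}_P(\hat Q)\le\kappa'r_n\big)\le\alpha_n+o(1).$$

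By (2), the factor $4^{-2/(d+4)}$ is what one gains from four times as many records at the same $\alpha$.

## V. Discussion

With a suitable uncertainty set, robust optimization is asymptotically optimal among all ways of learning a private protocol. For real-valued data the price of robustness is of order $(\log n/n)^{2/5}$.

Each experimental finding of [4] has a counterpart here. First, the nonrobust protocol of Step 1 has excess distortion at most $o(r_n)$ (Appendix C). If $\kappa(P)>0$, Theorem 2 with $\alpha=1$ shows that it violates privacy with probability tending to one along some local sequence. Second, the penalty for robust privacy cannot be removed by a better method. Third, our rule attains the optimal constant with a nonrobust objective, so robust utility brings no gain to first order.

Three questions remain. We have not shown that the factor $4$ in Theorem 3 can be attained. Our utility results require bounded densities, although validity does not. Finally, $L$ grows very slowly, so for moderate $n$ the windows and thresholds should be tuned separately.

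## Appendix A. Proofs of Lemmas 1 and 2

We use the minimax theorem [18] in the following form. For a convex-concave function on a product of convex sets, infimum and supremum can be exchanged if one set is compact and the function is continuous in that variable.

*Proof of Lemma 1.* Let $V(\theta)$ be the least distortion subject to $e^\varepsilon\nu_t-\nu_s\ge\theta\beta_{st}\,dy$. The tuples of measures $P_s(du)Q_s(dy|u)$ form a weakly compact convex set, and the constraints are closed. So $V(\theta)$ is attained when finite, and the minimax theorem gives
$$V(\theta)=\sup_\lambda\Big\{J(\lambda)+\theta\int\langle\lambda,\beta\rangle\Big\},\tag{9}$$
with the supremum over continuous $\lambda\ge0$.

Replace $\psi_s$ by the smaller function $\max_u\{\varphi_s(u)-\pi_s|u-y|^2\}$. This does not decrease $\varphi_s$, and it makes $\Phi_s$ convex and $2\sqrt d$-Lipschitz. It can be done by increasing $\lambda$. Indeed, adding $x$ to $\lambda_{st}$ and $e^\varepsilon x$ to $\lambda_{ts}$ lowers $\psi_s$ by $(e^{2\varepsilon}-1)x$ and changes no other coordinate. Together with (3), this shows that (9) also holds with the supremum over $\mathcal L$.

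For every $y$,
$$J(\lambda)\le4d+\sum_s\psi_s(y)=4d-(e^\varepsilon-1)\|\lambda(y)\|_1,$$
while $J(0)=0$. For small $\theta$ we may therefore restrict (9) to the set $\mathcal L_0\subset\mathcal L$ on which $\sup_y\|\lambda(y)\|_1\le8d/(e^\varepsilon-1)$, and $\mathcal L^*\subset\mathcal L_0$.

By Arzelà–Ascoli, weak\* convergence in $\mathcal L_0$ implies uniform convergence of $\psi$. The limit of $\psi$ lies in $\mathcal K$ everywhere, so the limit of $\lambda$ lies in $\mathcal L_0$ after a change on a null set. Thus $\mathcal L_0$ is compact and convex, and $J$ is continuous and concave on it. Taking $\theta=0$ gives the claims about $\mathcal L^*$.

Let $\lambda_\theta$ attain (9). Since $J\le D^*$, we have $V(\theta)-D^*\le\theta\int\langle\lambda_\theta,\beta\rangle$. Also $J(\lambda_\theta)\ge D^*-O(\theta)$, so all limit points of $\lambda_\theta$ as $\theta\downarrow0$ lie in $\mathcal L^*$. The last claim follows. ∎

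*Proof of Lemma 2.* Take an optimal protocol and $\lambda\in\mathcal L^*$. The output lies in $\mathcal U$, since otherwise projection would improve the protocol. Both terms on the right of (3) are nonnegative, so both vanish.

The first term shows that $2\pi_SU$ is almost surely a subgradient of $\Phi_S$ at $Y$. Let $\nu=\sum_s\nu_s$ and $f_s=d\nu_s/d\nu$. Privacy and the second term show that $\nu$ is carried by a Borel set $Z\subset\mathcal U$ on which $f_s\le e^\varepsilon f_t$ and $\sum_sf_s\psi_s=0$.

Fix $x\in Z$ and put $\bar\pi=\sum_sf_s(x)\pi_s$. Since $\psi(y)\in\mathcal K$, we have $\sum_sf_s(x)\Phi_s(y)\le\bar\pi|y|^2$ for all $y$, with equality at $y=x$. Choose any subgradients $\zeta_s$ of $\Phi_s$ at $x$, and let
$$R_s(y)=\Phi_s(y)-\Phi_s(x)-\langle\zeta_s,y-x\rangle\ge0.$$
Then $\sum_sf_s(x)R_s(y)$ is at most $\bar\pi|y-x|^2$ plus a linear function of $y-x$. That linear function is zero, because the sum is nonnegative and $x$ is interior to $\mathcal Y$. Since $\bar\pi\le e^\varepsilon f_s(x)$, we get $R_s(y)\le e^\varepsilon|y-x|^2$.

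Hence $\Phi_s$ is differentiable on $Z$. With $T_s=\nabla\Phi_s/(2\pi_s)$, we have $U=T_S(Y)$ almost surely and $g_s(T_sx,\cdot)=R_s$.

Let $x'\in Z$ with $|x-x'|\le1$. For a unit vector $e$, put $y=x'+|x-x'|e\in\mathcal Y$. Convexity gives
$$\langle\nabla\Phi_s(x')-\nabla\Phi_s(x),y-x'\rangle\le R_s(y)\le4e^\varepsilon|x-x'|^2.$$
As $T_s$ is also bounded, it is Lipschitz on $Z$. Therefore $\nu_s(A)\le P_s(T_s(A\cap Z))\le C|A|$. Together with privacy, this proves (a).

By Alexandrov's theorem [19, Thm. 14.25], at almost every point $\Phi_s$ has a second-order expansion and its gradient has the corresponding derivative. This gives (4). By the area formula [20], $T_s$ maps $\{x\in Z:\det H_s(x)=0\}$ to a null set, so that set is $\nu_s$-null. This proves (b).

The convex function $g_S(U,\cdot)$ now has a unique minimizer almost surely, and by (3) every optimal protocol outputs it. This minimizer is the gradient of $u\mapsto\max_y\{\langle u,y\rangle-\Phi_s(y)/(2\pi_s)\}$. Finally, $T_s$ is determined almost everywhere by the protocol, so $T_s$ and $H_s$ do not depend on $\lambda$. ∎

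## Appendix B. Properties of the constant

Fix $x\in\Omega$ and a vector $\lambda\ge0$. Call $s$ *active* if $\lambda_{st}+\lambda_{ts}>0$ for some $t$.

**Lemma 4.** *There is a vector $a$, positive at active $s$ and zero elsewhere, such that $\Gamma^*(x,\lambda)=\sum_s\rho_sa_s$ and, for active $s$,*
$$\sum_{t\ne s}\Big(\frac{\lambda_{st}}{\sigma_{st}}+\frac{e^{2\varepsilon}\lambda_{ts}}{\sigma_{ts}}\Big)=\pi_sN_{a_s,H_s}.\tag{10}$$
*Terms with a zero multiplier are omitted.*

*Proof.* Inactive coordinates appear only in the first sum of $\Gamma$, so they tend to $0$ in the infimum. In the active coordinates a minimizer exists, because $\Gamma\to\infty$ when one of them tends to $0$ or $\infty$. Let $\theta_s$ be the left side of (10) at the minimizer. Since $v_s$ is proportional to $a_s^{-d/2}$, stationarity reads $\theta_sv_s=4\rho_sa_s/(d+4)$. By (5), this is (10). Also $\sum\lambda_{st}\sigma_{st}=\sum_s\theta_sv_s$, which gives the value of $\Gamma^*$. ∎

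Now let $a$ range over the simple functions $\Omega\to(0,\infty)^m$. The integral $\int_\Omega\Gamma(x,\lambda(x),a(x))\,dx$ is convex in $a$, and it is affine and weak\* continuous in $\lambda$. Its infimum over $a$ is $\int_\Omega\Gamma^*$. To see this, choose at each $x$ the best of finitely many points from a countable dense set, and use dominated convergence. So the maximum in (6) is attained, and by the minimax theorem
$$\kappa(P)=\inf_a\max_{\lambda\in\mathcal L^*}\int_\Omega\Gamma(x,\lambda(x),a(x))\,dx.\tag{11}$$

*Proof of Lemma 3.* Finiteness follows by taking $a\equiv1$, since $\rho_s$, $H_s$ and $\mathcal L^*$ are bounded.

Suppose $\kappa(P)=0$ and let $\lambda\in\mathcal L^*$. By Lemma 4, $\lambda=0$ almost everywhere on $\Omega$. Then $\psi_s$ and $\nabla\psi_s$ vanish almost everywhere on $\Omega$. So $T_s$ is the identity, and $Y=U$ is private.

Let $m=2$. By (3), $\lambda_{st}(e^\varepsilon\rho_t-\rho_s)=0$ almost everywhere, so the two multipliers are not both positive. We have $v_s=A_s(\rho_sa_s)^{-d/2}$. Given $\rho_sa_s+\rho_ta_t=z$, the minimum of $\sigma_{st}^2$ is
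$$\big(A_s^{2/(d+2)}+(e^{2\varepsilon}A_t)^{2/(d+2)}\big)^{(d+2)/2}z^{-d/2}.$$
Minimizing $\Gamma$ over $z$ gives the formula. ∎

## Appendix C. Proof of Theorem 1

### 1) Validity

Let $P$ be any distribution, with conditional cell probabilities $p$ (arbitrary where $\pi_s=0$). Condition on the pilot records and on the sensitive values of the other records. For a kept window $W$ and a unit vector $e\in\mathbb R^W$, consider
$$\sum_{(s,c)\in W}e_{sc}\frac{n_{sc}-n_sp_{sc}}{\sqrt{n_sp_{sc}+\tau}}.$$
This is a sum of independent centred variables, one per record. Each is bounded by $2/\sqrt\tau$, and the total variance is at most $1$. By Bernstein's inequality [21, Thm. 2.10], the sum exceeds $\sqrt{2\ell'}+\ell'/\sqrt\tau$ with probability at most $e^{-\ell'}$.

The unit sphere has a $1/L$-net of size at most $(1+2L)^M$. The norm of a vector is at most $(1-1/L)^{-1}$ times its largest inner product with the net. A union bound over the nets of at most $2k$ windows shows that $p\in\mathcal F$ with probability at least $1-\alpha$. In that case (8) makes $\hat Q$ private for $P$.

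### 2) Three operations on protocols

From here on $P$ is regular, $p^\circ$ denotes its conditional cell probabilities, and some $\lambda\in\mathcal L^*$ is fixed. Constants $C$ depend only on $P$, $d$, $m$ and $\varepsilon$.

*Repair.* Suppose that $\nu_s-e^\varepsilon\nu_t\le\mu$ for all $s\ne t$ and all distributions in some family, where $\mu$ is a nonnegative measure of mass $|\mu|$. Add $\mu/(e^\varepsilon-1)$ to every $Q_s(\cdot|u)$ and normalize. The result is private for the whole family, and the distortion grows by at most $C|\mu|$. In particular, for $P_n$ local to $P$,
$$\sup_Q|D_{P_n}(Q)-D_P(Q)|=o(r_n),\qquad D^*(P_n)=D^*(P)+o(r_n).\tag{12}$$
It therefore suffices to bound $\operatorname{Ex}_P(\hat Q)$.

*Rounding.* Projecting the output onto $\mathcal U$ and rounding it to the output grid preserves privacy. It costs at most $Cw^2=o(h^2)$.

*Averaging.* Replace $Q_s(\cdot|u)$ by its $P_s$-average over the cell of $u$, with an arbitrary choice where $p^\circ_{sc}=0$. This preserves every $\nu_s$ under $P$. With $\bar U$ the conditional mean of $U$ given $S$ and the cell, the distortion changes by
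$$2\,\mathbb E\langle U-\bar U,Y\rangle\le Cw^2+Cw\,\mathbb E|Y-X_S(U)|.\tag{13}$$
To prove the inequality, write $Y=X_S(U)+(Y-X_S(U))$. In the first part we may subtract the Lebesgue mean $\bar X_{sc}$ of $X_s$ on each cell. That part is then at most $Cw\sum_{s,c}\int_c|X_s-\bar X_{sc}|\,du$. The gradient of a convex function has locally bounded variation, so the Poincaré inequality [20] bounds the last sum by $Cw$.

### 3) Sampling errors

Draw the records from $P_n$, with conditional cell probabilities $p^n$, and let $\hat p_{sc}=n_{sc}/n_s$. The parameters satisfy
$$\chi^2=(1+o(1))\,nh^{d+4},\qquad kL/n=o(h^4),\qquad kh^d=o(\log n),$$
and $nw^d$ exceeds a positive power of $n$. For large $n$ every $W_y$ is kept. With probability tending to one, the following statements hold.

**(S1)** In each of the two parts of the dataset, the conditional cell frequencies are within $o(h^2)$ of $p^\circ$ in $\ell_1$. The empirical distortion is within $o(h^2)$ of $D_P$, uniformly over cell protocols.

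**(S2)** We have $n_s=(1+o(1))n\pi_s$, and $|p_{sc}-p^n_{sc}|+\tau/n_s\le w^d/\log n$ for all $p\in\mathcal F$ and all $s,c$.

For (S1), let $f$ be $1$, $|u|^2$ or a coordinate of $u$. Sum over $(s,c)$ the absolute errors of the empirical means of $f\mathbf 1_{\{s\}\times c}$. By Cauchy–Schwarz this sum has expectation $O(\sqrt{kL/n})=o(h^2)$. Now expand $|u-y|^2$, and use Markov's inequality and the locality of $P_n$.

For (S2), Bernstein's inequality and a union bound give $\max|\hat p_{sc}-p^n_{sc}|=o(w^d/\log n)$. Moreover, (7) implies
$$n_s|p_{sc}-\hat p_{sc}|\le\chi^2+2\chi\sqrt{n_{sc}+\tau}=o(nw^d/\log n).$$

We work on this event from now on. Let $f=(f_{sc})$ be supported on one kept window and let $p\in\mathcal F$. Then Cauchy–Schwarz, (7) and (S2) give
$$\Big|\sum f_{sc}(p_{sc}-\hat p_{sc})\Big|\le(1+o(1))h^{2+d/2}\Big[\Big(\sum\frac{f_{sc}^2p^\circ_{sc}}{\pi_s}\Big)^{1/2}+C\sqrt{\frac{w^d}{\log n}}\sum|f_{sc}|\Big].\tag{14}$$

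### 4) The anchors

Average the optimal protocol, repair it for the pilot frequencies, and round it. The result is feasible in Step 1. By (13) and (S1), it follows that the pilot solution has excess distortion at most $o(h^2)$. By (S1) again, the last term of (3) for that solution is at least $-o(h^2)$. So the first term is $o(h^2)$, and Jensen's inequality gives
$$\sum_s\int g_s(u,\hat x_{s,c(u)})\,P_s(du)=o(h^2),$$
where $c(u)$ is the cell of $u$.

By (4) and convexity, $\liminf_{h\to0}h^{-2}\inf_{|y-x|\ge h}g_s(T_sx,y)>0$ for almost every $x\in\Omega$. Markov's inequality then yields
$$P_s\big(|\hat x_{s,c(U)}-X_s(U)|>h\big)=o(1).\tag{15}$$

Each pair $(s,c)$ lies in $O(L^{2d})$ windows $W'_y$. So $O(kL^{-d})$ of these windows are discarded, and the cells at which they are centred have total volume $o(1)$.

### 5) Noise and margin

Fix $\eta\in(0,1)$. Constants $C_\eta$ and the $o(\cdot)$ terms may depend on $\eta$. By (11), choose a simple function $a$ such that, with $\beta_{st}(x)=\sigma_{st}(x,a(x))\mathbf 1_\Omega(x)$,
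$$\kappa_1+\kappa_2\le\kappa(P)+\eta,\qquad\kappa_1=\frac d{d+4}\int_\Omega\sum_s\rho_sa_s,\qquad\kappa_2=\max_{\lambda\in\mathcal L^*}\int\langle\lambda,\beta\rangle.$$

Sort the values of $(a,\rho,H)$ into small classes and discard a set of small measure. This gives finitely many disjoint Borel sets $G_i\subset\Omega$, numbers $a_{si},\rho_{si}>0$ and positive definite matrices $H_{si}$ such that $\sum_i\rho_{si}|G_i|\ge1-\eta^2$ and, on $G_i$,
$$a_s=a_{si},\qquad\rho_{si}\le\rho_s,\qquad H_{si}\preceq H_s\preceq(1+\eta)H_{si}.$$
Define
$$\gamma'_s(x,y)=\sum_i\rho_{si}\mathbf 1_{G_i}(x)\mathbf 1_{G_i}(y)\,h^{-d}K_{a_{si},H_{si}}\Big(\frac{y-x}h\Big),\qquad e_s(x)=\rho_s(x)-\int\gamma'_s(x,y)\,dy.$$
Then $0\le e_s\le\rho_s$. By continuity of translations in $L^1$, we have $\int e_s\le\eta^2+o(1)$.

Tile $\mathbb R^d$ by cubes $I$ of side $h$. Put $\gamma''_s(x,y)=e_s(x)e_s(y)/\int_Ie_s$ if $x$ and $y$ lie in the same cube $I$ and $\int_Ie_s>0$, and put $\gamma''_s=0$ otherwise. Then $\gamma_s=\gamma'_s+\gamma''_s$ is symmetric, and both its marginals equal $\rho_s$.

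Let $Q^{\rm noise}$ compute $x=X_s(u)$ and draw $Y$ from $\gamma_s(x,\cdot)/\rho_s(x)$. It has the same output laws as the optimal protocol, so the last term of (3) vanishes. Apply (4), (5) and dominated convergence to $\gamma'$, and the first bound in (4) to $\gamma''$. This gives
$$\operatorname{Ex}_P(Q^{\rm noise})\le(\kappa_1+C\eta+o(1))h^2.$$

Next take $\theta$ and the protocol of Lemma 1 for this $\beta$. Redraw its output uniformly within its cube in a sufficiently fine fixed partition of $\mathcal Y$. The resulting protocol $Q^{\rm margin}$ does not depend on $n$, and its transition density is at most $C_\eta$. With $\tilde\beta$ the average of $\beta$ over these cubes,
$$e^\varepsilon\nu_t-\nu_s\ge\theta\tilde\beta_{st}\,dy,\qquad\|\tilde\beta_{st}-\beta_{st}\|_1\le\eta,\qquad\operatorname{Ex}_P(Q^{\rm margin})\le\theta(\kappa_2+2\eta).$$

Let $Q$ be the cell average of $(1-h^2/\theta)Q^{\rm noise}+(h^2/\theta)Q^{\rm margin}$. Where $p^\circ_{sc}=0$, let the first component be uniform on $c$ and the second uniform on $\mathcal Y$. By (13), averaging costs at most $C_\eta wh=o(h^2)$, so
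$$\operatorname{Ex}_P(Q)\le(\kappa(P)+C\eta+o(1))h^2.\tag{16}$$

### 6) The robust constraints

Let $\gamma^{(1)}_s(x,y)=\gamma'_s(x,y)$ if $|\hat x_{s,c(T_sx)}-x|\le h$ and the window $W'$ at the cell of $y$ is kept. Let it be zero otherwise, and put $\gamma^{(2)}_s=\gamma_s-\gamma^{(1)}_s$. By part 4, $\gamma'_s-\gamma^{(1)}_s$ has mass $o(1)$.

Write $\|\gamma\|_{s,y}^2=\int_\Omega\gamma(x,y)^2\rho_s(x)^{-1}dx$. We claim that
$$\|\gamma_s^{(1)}\|_{s,y}^2\le\pi_sv_s(y,a(y))\,h^{-d}\mathbf 1_\Omega(y),\qquad\int\|\gamma_s^{(2)}\|_{s,y}\,dy\le(C\eta+o(1))h^{-d/2}.\tag{17}$$
The first bound follows from (5), $\rho_{si}\le\rho_s$ and $\det H_{si}\le\det H_s$. For the second, $\gamma'_s\le C_\eta h^{-d}\rho_s(x)$, so by Cauchy–Schwarz $\gamma'_s-\gamma^{(1)}_s$ contributes $o(h^{-d/2})$. Also $\|\gamma''_s\|_{s,y}\le e_s(y)(\int_Ie_s)^{-1/2}$ for $y\in I$. Hence $\gamma''_s$ contributes at most
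$$\sum_I\Big(\int_Ie_s\Big)^{1/2}\le Ch^{-d/2}\Big(\int e_s\Big)^{1/2}.$$

The cell average of $Q^{\rm noise}$ has density $f^{(1)}_{sc}(y)+f^{(2)}_{sc}(y)+f^{(3)}_{sc}(y)$. Here $f^{(3)}$ comes from the cells with $p^\circ_{sc}=0$, and on the other cells
$$f^{(j)}_{sc}(y)=\frac1{p^\circ_{sc}}\int_{T_s^{-1}(c)}\gamma_s^{(j)}(x,y)\,dx\qquad(j=1,2).$$
By Cauchy–Schwarz, $\sum_cp^\circ_{sc}f^{(j)}_{sc}(y)^2\le\|\gamma^{(j)}_s\|_{s,y}^2$.

Fix $y$ and let $n$ be large. The whole vector $f^{(1)}(y)$ is supported on one kept window $W'$, since the anchors involved are within $C_\eta h$ of $y$. For each fixed $s$, the vectors $f^{(2)}_{s\cdot}(y)$ and $f^{(3)}_{s\cdot}(y)$ are each supported on one window of the first kind. For $f^{(2)}$ this uses that $T_s$ is Lipschitz.

Let $V_{st}(y;p)$ be the left side of (8), with $q$ the transition density of $Q$. We pass from $p^\circ$ to $\hat p$ and then to an arbitrary $p\in\mathcal F$.

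- At $p^\circ$, we have $V_{st}(y;p^\circ)\le-h^2\tilde\beta_{st}(y)$ almost everywhere.
- Passing to $\hat p$ changes $V_{st}$ by $o(h^2)$ in $L^1(dy)$, by (S1).
- In passing to $p$, apply (14) to the vector $(f^{(1)}_{s\cdot},-e^\varepsilon f^{(1)}_{t\cdot})$. By (17), the first term of (14) is at most $(1+o(1))h^2\beta_{st}(y)$.
- Apply (14) to $f^{(2)}$ and $f^{(3)}$, separately for $s$ and $t$. The first terms integrate over $y$ to at most $(C\eta+o(1))h^2$.
- All second terms of (14) together integrate to at most $Ch^{2+d/2}k\sqrt{w^d/\log n}=o(h^2)$.
- The component $Q^{\rm margin}$ contributes at most $C_\eta h^2\|p-\hat p\|_1=o(h^2)$, by (S2).

None of these bounds depends on $p$. So there is a function $\mu\ge0$ with $\int\mu\le(C\eta+o(1))h^2$ such that $V_{st}(\cdot;p)\le\mu$ for all $p\in\mathcal F$ and $s\ne t$.

Repair and rounding now give a cell protocol that satisfies (8) and a bound of the form (16). By (S1), the minimizer $\hat Q$ satisfies this bound too. Since $C$ does not depend on $\eta$, the theorem follows. ∎

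## Appendix D. Proofs of Theorems 2 and 3

We first construct many small perturbations of $P$ such that a protocol with low distortion loses privacy under a fixed fraction of them. We then switch these perturbations on at random.

Given functions $\xi_j$, $j\in\mathcal J$, and a set $\omega\subset\mathcal J$, write $P_\omega=(1+\sum_{j\in\omega}\xi_j)P$. For a protocol $Q$, let $\nu_s^\omega$ be its output laws under $P_\omega$, let $\nu=\sum_s\nu_s^\emptyset$, and put $\Delta^\omega_{st}=e^\varepsilon\nu^\omega_t-\nu^\omega_s$. Norms and inner products of the $\xi_j$ are taken with respect to $P$.

**Lemma 5.** *Let $\kappa_0<\kappa(P)$. There are constants $\eta_0,R,C>0$ such that for all small $b>0$ there are functions $\xi_j$ and locations $y_j$, $j\in\mathcal J$, with the following properties.*

*(a) $|\mathcal J|\le Cb^{-d}$, $\ \mathbb E[\xi_j|S]=0$, $\ \sum_j|\xi_j|\le Cb^2$, $\ \|\xi_j\|_1\le Cb^{d+2}$ and $\|\xi_j\|_2^2\le b^{d+4}$.*

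*(b) Each ball of radius $b$ contains $y_j$ for at most $C$ indices. If $|y_j-y_{j'}|>2Rb$, then $|\langle\xi_j,\xi_{j'}\rangle|\le Cb^{2d+4}$.*

*(c) Say that $Q$ fails at $\omega$ if $\Delta_{st}^\omega(A)<-\eta_0b^2\nu(A)$ for some $s,t$ and some Borel set $A$. Suppose that $|\omega|\le\eta_0b^{-d}$, that $Q$ is private for $P_\omega$, and that $\operatorname{Ex}_P(Q)\le\kappa_0b^2$. Then $Q$ fails at $\omega\cup\{j\}$ for at least $\eta_0b^{-d}$ indices $j\notin\omega$.*

*Proof.* Choose $\lambda\in\mathcal L^*$ attaining (6), and let $\eta>0$ be small.

*Localization.* Each $x$ has a neighbourhood on which $\psi(y)-(1-\eta)\psi(x)\in\mathcal K$. To see this, check the finitely many linear inequalities that define $\mathcal K$. Those that are tight at $\psi(x)$ hold because $\psi(y)\in\mathcal K$, and the others hold by continuity.

By the theorems of Lusin and Egorov, there is a compact subset of $\Omega$ of nearly full measure on which $\rho_s$, $H_s$ and $\Gamma^*(\cdot,\lambda(\cdot))$ are continuous and the expansion (4) is uniform. Cover it by finitely many small neighbourhoods, make the pieces disjoint, and shrink them to compact sets. This gives disjoint compact sets $G_i\subset\Omega$ and points $x_i\in\Omega$ such that:

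- on $G_i$, the expansion (4) is uniform, $|\rho_s/\rho_s(x_i)-1|\le\eta$ and $H_s\succeq(1-\eta)H_s(x_i)$;
- $\psi(y)-(1-\eta)\psi(x_i)\in\mathcal K$ on a neighbourhood of $G_i$;
- $\sum_i\Gamma^*(x_i,\lambda(x_i))|G_i|\ge\kappa(P)-\eta$.

Let $a_{si}$, $K_{si}$ and $\sigma_{sti}$ be the parameters, kernels and values of $\sigma_{st}$ given by Lemma 4 at $(x_i,\lambda(x_i))$. Put $F_{si}(z)=(a_{si}-z^\top H_s(x_i)z)_+$. Choose $R$ such that all $F_{si}$ vanish outside the ball of radius $R$.

For small $b$, all $x\in G_i$ and all $y\in\mathcal Y$,
$$g_s(T_sx,y)\ge(1-2\eta)b^2\big[a_{si}-F_{si}((x-y)/b)\big].$$
Within the support of $F_{si}$, this follows from the uniform expansion. Outside the support, it follows because $g_s(T_sx,\cdot)$ is nondecreasing along rays from $x$.

Tile $\mathbb R^d$ by cubes $I$ with centres $y_I$ and side a small constant times $b$. Since the $F_{si}$ are Lipschitz, this constant can be chosen such that, for $x\in G_i$ and $y\in I\cap\mathcal Y$,
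$$g_s(T_sx,y)\ge(1-2\eta)b^2\big[a_{si}-F_{si}((x-y_I)/b)\big]-\eta b^2.\tag{18}$$

*The perturbations.* Call $I$ *near* $G_i$ if $\operatorname{dist}(y_I,G_i)\le Rb$. For small $b$, a cube is near at most one $G_i$, and it then lies in the neighbourhood above. Let $\mathcal J$ consist of the triples $j=(I,s,t)$ with $I$ near some $G_i$ and $\lambda_{st}(x_i)>0$, and put $y_j=y_I$. Define
$$k_{sI}(u)=\mathbf 1_{G_i}(X_s(u))\,K_{si}\Big(\frac{X_s(u)-y_I}b\Big),$$
$$\zeta_j(s,u)=\frac{(1-\eta)b^2\,k_{sI}(u)}{\pi_s\sigma_{sti}},\qquad\zeta_j(t,u)=-\frac{(1-\eta)b^2e^\varepsilon\,k_{tI}(u)}{\pi_t\sigma_{sti}}.$$
Let $\zeta_j$ vanish at the other sensitive values, and set $\xi_j=\zeta_j-\mathbb E[\zeta_j|S]$. By the definition of $\sigma_{st}$,
$$\|\xi_j\|_2^2\le\|\zeta_j\|_2^2\le(1-\eta)^2(1+\eta)b^{d+4}\le b^{d+4}.$$
The $\zeta_j$ are $O(b^2)$, their supports have mass $O(b^d)$, and each point lies in a bounded number of supports. Two supports are disjoint when the locations are more than $2Rb$ apart. This proves (a) and (b).

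*Proof of (c).* Let $\Pi_s$ be the law of $(X_s(U),Y)$ given $S=s$, under $P$ and $Q$. Adding $j=(I,s,t)$ to $\omega$ lowers $\Delta^\omega_{st}(I)$ by an amount $e_j$ that does not depend on $\omega$. By (10), for $I$ near $G_i$,
$$\sum_{s,t}\lambda_{st}(x_i)\,e_{(I,s,t)}=(1-\eta)b^2\sum_s\int_{G_i\times I}F_{si}\Big(\frac{x-y_I}b\Big)d\Pi_s+O(b^{d+2})\,\nu(I).\tag{19}$$
The error term comes from centring $\zeta_j$.

Call a near cube *bad* if one of its indices $j$ lies in $\omega$ or makes $Q$ fail at $\omega\cup\{j\}$. Let $N_{\rm bad}$ be the number of bad cubes. For every other near cube and each of its indices,
$$\Delta^\omega_{st}(I)\ge e_{(I,s,t)}-\eta_0b^2\nu(I).\tag{20}$$

Apply (3) under $P$, and replace $\nu_s$ by $\nu_s^\omega$ in its last term. The error is at most $C|\omega|b^{d+2}$. Since $Q$ is private for $P_\omega$, the measure $-\sum_s\psi_s\,d\nu_s^\omega$ is nonnegative. By the second property of the $G_i$, it gives each cube $I$ near $G_i$ mass at least
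$$(1-\eta)\sum_{s,t}\lambda_{st}(x_i)\Delta^\omega_{st}(I).$$
On cubes that are not bad, bound this quantity by (19) and (20). Bound the first term of (3) by (18).

Now compare the terms containing $F_{si}$. On near cubes that are not bad, their net contribution is nonnegative, since $(1-\eta)^2\ge1-2\eta$. On a bad cube they cost at most $Cb^{d+2}$, since $\rho_s$ is bounded. On all other cubes they vanish. Therefore
$$\frac{\operatorname{Ex}_P(Q)}{b^2}\ge(1-2\eta)\sum_{s,i}a_{si}\int_{G_i}\rho_s-m\eta-C\eta_0-Cb^d(1+|\omega|+N_{\rm bad}),\tag{21}$$
where $C$ may depend on $\eta$ but not on $\eta_0$.

By Lemma 4, the sum in (21) is at least $(1-\eta)(\kappa(P)-\eta)$. Fix $\eta$ such that the first two terms on the right together exceed $\kappa_0$. If the conclusion of (c) were false, then $N_{\rm bad}\le2\eta_0b^{-d}$. For $\eta_0$ and $b$ small, (21) would then contradict $\operatorname{Ex}_P(Q)\le\kappa_0b^2$. ∎

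**Lemma 6.** *Fix $\vartheta,\delta>0$ and apply Lemma 5 with $b=\vartheta^{1/(d+4)}h$. Put each index in $\omega$ independently with probability $p=p_n\to0$. Draw the records from $P_\omega$ and apply an $\alpha$-valid rule. Let $\mathcal E$ be the event that $\hat Q$ is private for $P_\omega$ and $\operatorname{Ex}_P(\hat Q)\le\kappa_0b^2$. Then*
$$\mathbb P(\mathcal E)\le o(1)+C\alpha\,b^dp^{-1}e^{(1+\delta)\vartheta\ell}.$$

*Proof.* For $j\notin\omega$, let $Z_j=dP^{\otimes n}_{\omega\cup\{j\}}/dP_\omega^{\otimes n}$. We have $nb^{d+4}=2\vartheta\ell$. By Lemma 5(a) and a Taylor expansion, $\log Z_j$ has mean at least $-(1+o(1))\vartheta\ell$ and variance $O(\ell)$ under $P_\omega^{\otimes n}$, uniformly in $\omega$ and $j$.

By the inequalities of Chebyshev and Markov, with probability tending to one only $o(b^{-d})$ indices have $Z_j<e^{-(1+\delta)\vartheta\ell}$, and $|\omega|=o(b^{-d})$. Define
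$$\Sigma=\mathbb E\sum_{j\notin\omega}Z_j\,\mathbf 1\{\hat Q\text{ is private for }P_\omega\text{ and fails at }\omega\cup\{j\}\}.$$
Lemma 5(c) gives
$$\Sigma\ge(\mathbb P(\mathcal E)-o(1))\,\tfrac12\eta_0b^{-d}e^{-(1+\delta)\vartheta\ell}.\tag{22}$$
On the other hand, changing measure and renaming $\omega\cup\{j\}$ as $\omega$ gives
$$\Sigma=\frac{1-p}p\,\mathbb E\Big[\mathbf 1\{\hat Q\text{ fails at }\omega\}\cdot\#\{j\in\omega:\hat Q\text{ is private for }P_{\omega\setminus\{j\}}\}\Big].$$

The count in this expression is bounded. Suppose that $\hat Q$ fails at $\omega$ through $s,t,A$, so that $\nu(A)>0$. Removing any counted index changes $\Delta^\omega_{st}(A)$ by more than $\eta_0b^2\nu(A)$. Since $\sum_j|\xi_j|\le Cb^2$, the absolute changes for all indices sum to at most $Cb^2\nu(A)$. So the count is at most $C/\eta_0$.

By validity, $\hat Q$ fails at $\omega$ with probability at most $\alpha$. Hence $\Sigma\le C\alpha/(\eta_0p)$. Comparing with (22) proves the lemma. ∎

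*Proof of Theorem 2.* Choose $\kappa_0<\kappa(P)$ and $\vartheta<1$ with $\kappa_0\vartheta^{2/(d+4)}>\kappa'$. By (2), $\alpha b^d=e^{-(1+o(1))\ell}$. Take $p=e^{-\delta\ell}$, with $\delta$ so small that $\delta+(1+\delta)\vartheta<1$. Lemma 6 gives $\mathbb P(\mathcal E)\to0$.

By Markov's inequality, $|\omega|\le\sqrt p\,b^{-d}$ with probability tending to one. So there are deterministic sets $\omega_n$ with $|\omega_n|=o(b^{-d})$ and $\mathbb P(\mathcal E\mid\omega=\omega_n)\to0$. By Lemma 5(a), the sequence $P_n=P_{\omega_n}$ is local to $P$. By (12), for large $n$ the event in the theorem is contained in $\mathcal E$. ∎

*Proof of Theorem 3.* Choose $\kappa_0<\kappa(P)$ and $\vartheta<1/4$ with $\kappa_0\vartheta^{2/(d+4)}>\kappa'$. Take
$$p=b^{d/2}e^{-(\vartheta+\delta)\ell},$$
with $\delta$ so small that $2\vartheta+\delta+\delta\vartheta<1/2$. Since $\alpha b^{d/2}\le(\alpha b^d)^{1/2}$, Lemma 6 gives $\mathbb P(\mathcal E)\to0$. By validity, under the mixture $\mathbb E_\omega P_\omega^{\otimes n}$ the event $\operatorname{Ex}_P(\hat Q)\le\kappa'r_n$ has probability at most $\alpha+o(1)$. It remains to show that this mixture is within $o(1)$ of $P^{\otimes n}$ in total variation.

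Call $\omega$ *sparse* if $|\omega|\le\ell pb^{-d}$ and the locations of its indices are more than $4Rb$ apart. This fails with probability at most $C/\ell+Cp^2b^{-d}=o(1)$, so we may condition on it. The likelihood ratio of the conditioned mixture has second moment
$$\mathbb E(1+\langle\xi_\omega,\xi_{\omega'}\rangle)^n\le\mathbb E\exp(n\langle\xi_\omega,\xi_{\omega'}\rangle)$$
under $P^{\otimes n}$. Here $\xi_\omega=\sum_{j\in\omega}\xi_j$, and $\omega,\omega'$ are independent and conditioned to be sparse.

Call $(j,j')$ *close* if $|y_j-y_{j'}|\le2Rb$. There are at most $Cb^{-d}$ close pairs. By sparsity, the close pairs in $\omega\times\omega'$ form a matching, say of size $N$. By Lemma 5(a) and (b),
$$n\langle\xi_\omega,\xi_{\omega'}\rangle\le2\vartheta\ell N+O(\ell^3p^2b^{-d})=2\vartheta\ell N+o(1).$$

Expand $e^{2\vartheta\ell N}=(1+(e^{2\vartheta\ell}-1))^N$ as a sum over submatchings. Before conditioning, a given matching of size $i$ is contained in $\omega\times\omega'$ with probability $p^{2i}$. The second moment is therefore at most
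$$(1+o(1))\exp\big(Cb^{-d}p^2e^{2\vartheta\ell}\big)=(1+o(1))\exp\big(Ce^{-2\delta\ell}\big)\to1.$$
So the $\chi^2$-divergence tends to zero, and with it the total variation distance. ∎
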